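# A Short Proof of the Convergence Rate for Penalized Generative Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Lasso penalization can be combined with a conditional Wasserstein generative adversarial network to select variables. Wang, Huang and Ma (2024) stated a convergence rate for this estimator with generators whose size grows with the sample. We give a short, elementary proof of their theorem for ReLU generators, the class on which their proof rests, with the same conditions and rates. The proof shows that the conditions can hold together only for bounded sample sizes. The theorem is therefore true, but it is vacuous for large samples. An example shows that the original argument cannot be completed along its intended lines. For fixed analytic networks, we obtain the same rates, without logarithmic factors, under conditions that can be met.

## 1. Introduction

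When a response $Y$ depends on only a few components of a predictor $X$, a fitted model should reveal which ones they are. With a neural network, a common approach is to penalize the first-layer weights of each input as a group. The resulting estimator is hard to analyze, because many parameter vectors describe the same function.

Dinh and Ho (2020) dealt with this by studying the distance to the whole set of optimal parameters. For a fixed analytic regression network, they bounded a power of this distance by the excess risk, using Łojasiewicz's inequality. Related gradient inequalities for fixed ReLU networks were proved by Jentzen and Riekert (2021). Wang, Huang and Ma (2024), henceforth WHM, carried the approach of Dinh and Ho over to the conditional Wasserstein generative adversarial network (WGAN) of Liu et al. (2021). They let the network grow and took the Łojasiewicz inequality as an assumption.

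WHM's proof of their main result, their Theorem 1, is the only one known to us. It has six supporting lemmas. It draws on symmetrization, chaining, an entropy bound for Lipschitz functions, rates for empirical measures, and two network approximation theorems.

The goal of this study is a simpler proof. Ours has two short lemmas, and its only external ingredient is the coupling form of the Wasserstein distance. The idea is that a large optimal network can be chosen to have unused neurons. Making them respond only to extreme inputs changes the risk very little, but moves the parameter much farther from the optimal set than the assumed inequality permits. This is a network version of the familiar fact that $e^{-1/\epsilon^2}$ satisfies no Łojasiewicz inequality at zero. The network size must therefore be bounded, and with it the sample size.

This argument proves the theorem as stated, but it provides no statistical guarantee. We therefore add two results, neither of which is needed for the main proof. Proposition 2 shows why a direct error analysis fails for networks of the prescribed size. Theorem 2 treats a setting in which it succeeds.

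## 2. Methods

### 2.1 Penalized WGAN

Only the first stage of WHM's procedure is involved, and we write $n\ge2$ for its sample size, their $n_1$. Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $Z,Z_1,\dots,Z_n$ be i.i.d. $N(0,I_m)$, independent of $(X,Y)$ and of the data. The estimator is

$$
\hat\theta\in\arg\min_{\theta\in\mathcal T}\ \max_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\big\{f(X_i,g_\theta(X_i,Z_i))-f(X_i,Y_i)\big\}+\lambda_n\sum_{j=1}^p\|w_0(\theta)^{[,j]}\|. \tag{1}
$$

Here $\mathcal F$ is the discriminator class and $w_0(\theta)^{[,j]}$ is the $j$-th column of the generator's first weight matrix. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries.

### 2.2 Network architecture

The generator has $\mathcal L$ hidden layers of $\mathcal W$ neurons, narrower networks being padded with zeros:

$$
h_0=(x,z),\qquad h_l=\sigma(w_{l-1}h_{l-1}+b_{l-1})\quad(1\le l\le\mathcal L),\qquad g_\theta=w_{\mathcal L}h_{\mathcal L}+b_{\mathcal L}.
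$$

Its $\mathcal S$ weights and biases form the vector $\theta\in\mathcal T=[-B,B]^{\mathcal S}$.

Except in Section 4 and the proof of Theorem 2, we take $\sigma(t)=\max(t,0)$. WHM do not name $\sigma$ in their theorem. However, their bound on the generator's approximation error is a ReLU result of Yang et al. (2022), and their data analysis uses ReLU. They mention analytic activations in a comment on fixed networks, which we address in Section 4. We make no claim about growing networks with other activations.

## 3. Statistical Properties

### 3.1 Important variables and target parameters

Write $X=(X^s,X^c)$, where $X^s$ contains the $p_s$ important variables and $P_{Y|X}=P_{Y|X^s}$. Split $w_0=(\mu,\nu,\upsilon)$ into the blocks acting on $X^s$, $X^c$ and $Z$. With $W$ the 1-Wasserstein distance, define

$$
R(\theta)=W(P_{X,g_\theta(X,Z)},P_{X,Y}),\qquad R^*=\min_{\mathcal T}R,\qquad \Theta=\{\theta\in\mathcal T:R(\theta)=R^*\},
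$$

and let $d(\theta,\Theta)=\min_{\vartheta\in\Theta}\|\theta-\vartheta\|$. Feeding two generators the same input gives

$$
|R(\theta)-R(\theta')|\le\mathbb E|g_\theta(X,Z)-g_{\theta'}(X,Z)|. \tag{2}
$$

Thus $R$ is continuous, and the minima above are attained.

### 3.2 Convergence rate

WHM's Conditions 1–6 are restated in the Appendix, which also contains all proofs. The notation $\precsim$ hides a constant independent of $n$. The following is their Theorem 1.

**Theorem 1.** *Assume Conditions 1–6 with exponent $a>2$. Let $p=o(\log^c n)$ for some $0<c<1$, and let $\lambda_n=O(n^{-1/(2(p+1))})$. Then*

$$
\mathbb E\,d(\hat\theta,\Theta)\precsim\big(n^{-\frac1{p+1}}\log n\big)^{\frac1{2(a-1)}},\qquad
\mathbb E\|\hat\nu\|\precsim n^{-\frac1{2(a-1)(p+1)}}\log n .
$$

We deduce it from a statement that does not involve the data.

**Proposition 1.** *Under Conditions 1, 3, 4 and 6, we have $\mathcal L\precsim1$ and $\mathcal W\precsim(p+1)^{6a+8}$.*

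Condition 4 requires $\mathcal W^2\mathcal L\ge12n$. Hence the hypotheses of Theorem 1 cannot hold for arbitrarily large $n$, and for bounded $n$ its conclusions are immediate.

One might prefer to bound the excess risk of $\hat\theta$ and then apply Condition 6 at that point, as WHM do. The next example shows that the excess risk need not be small.

**Proposition 2.** *Let $p=m=1$, let $X$ be uniform on $[1,2]$, and let $Y=X$. Take $\mathcal W=4$, $\mathcal L=3n$ and $B=2$, so that Conditions 1–4 hold with $g^*(x,z)=x$ for $x\in[0,2]$. Let $\mathcal F$ be any class containing the zero function, such as that of Condition 5. Fix $a>2$ and let $\lambda_n\ge0$. With probability tending to one, (1) has a solution such that*

$$
\hat\mu=0,\qquad d(\hat\theta,\Theta)\ge\frac1{\log n},\qquad d(\hat\theta,\Theta)^a\le n^a\le R(\hat\theta)-R^*.
$$

**Remark 1.** This solution satisfies the inequality of Condition 6 but violates the first rate of Theorem 1. It reads the responses off the noise, so that $g_{\hat\theta}(x,Z_i)=Y_i$ for all $i$. It is also a counterexample to Lemma 1 of WHM, whose symmetrization step treats $g_{\hat\theta}$ as independent of the sample. The interpolation capacity of networks of this size is known (Liu et al., 2021; Yang et al., 2022). We give an explicit construction in order to respect the bound on the weights.

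## 4. Accommodating analytic networks

The rates can be recovered for a fixed, correctly specified network with an analytic activation and bounded inputs. Condition 7 in the Appendix describes this setting. It can be met, for instance, by generating $Y$ from a tanh network in the class, with uniformly distributed inputs.

**Theorem 2.** *Under Condition 7, Condition 6 holds for some $a>2$. If moreover $\lambda_n\asymp n^{-1/(2(p+1))}$, then*

$$
\mathbb E\,d(\hat\theta,\Theta)+\mathbb E\|\hat\nu\|\precsim n^{-\frac1{2(a-1)(p+1)}}.
$$

The proof follows Lemmas 3.1–3.2 and Theorem 3.4 of Dinh and Ho (2020). We use characteristic functions to get an analytic lower bound for $R^2$, and we merge their two comparison inequalities into one.

## Appendix

### A.1 Conditions

Conditions 1–6 are those of WHM, with $B$ in place of their $B_2$.

**Condition 1.** For $V=(X,Y)$, some $\delta>0$ and all $t\ge1$,
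$$\mathbb E\big[\|V\|\,1\{\|V\|>\log t\}\big]\precsim t^{-(\log t)^\delta/(p+1)}.$$

**Condition 2.** The number $p_s$ is fixed. Setting any one important variable to zero changes the conditional mean of $Y$ by at least a constant $c_s>0$.

**Condition 3.** The target $g^*$, which satisfies $g^*(x,Z)\sim P_{Y|X=x}$, lies in a Hölder ball of order $\beta>0$ and radius $B_0$. In particular, $\|g^*\|_\infty\le B_0$.

**Condition 4.** The bound $B>0$ is a constant, $\mathcal W^2\ge7(p+m)+1$, $\mathcal L\ge2$, and $12n\le\mathcal W^2\mathcal L\le384n$.

**Condition 5.** The discriminators have width $152(p+1)^23^{p+1}N_f\lceil\log_2 8N_f\rceil$ and depth $84M_f\lceil\log_2 8M_f\rceil+2(p+1)$, for positive integers with $N_fM_f\ge\sqrt n$.

**Condition 6.** There are constants $C_0>0$ and $a\ge2$ such that $d(\theta,\Theta)^a\le C_0\{R(\theta)-R^*\}$ for all $\theta\in\mathcal T$.

WHM write Condition 6 with $\precsim$ and leave the range of $\theta$ implicit. We read it on the whole parameter cube, as in Lemma 3.2 of Dinh and Ho (2020). The constants in the conditions do not depend on $n$, since WHM absorb them into the constants of their rates.

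We do not use Conditions 2 and 5. From Condition 3 we use only that $|Y|\le B_0$ almost surely. For Theorem 2, all six conditions are replaced by the following one.

**Condition 7.** The distributions, the architecture and $B$ are fixed, $\sigma$ is real analytic, and $R^*=0$. The noise is bounded instead of Gaussian. The predictor has a density that is positive on a compact box containing the origin and zero elsewhere. The class $\mathcal F$ consists of all 1-Lipschitz functions.

### A.2 Supporting Lemmas

The *parameters* of a neuron are its incoming weights and its bias. A neuron *fires* when its output is positive. To *switch it off* is to set its parameters to zero.

We use the standard fact that, for laws with finite first moments, $W(P,Q)$ is the minimum of $\mathbb E\|U-U'\|$ over couplings with $U\sim P$ and $U'\sim Q$ (Villani, 2009, Theorems 4.1 and 5.10).

**Lemma 1.** *Suppose that $|Y|\le B_0$. Let $\vartheta'$ be obtained from $\vartheta\in\mathcal T$ by switching off a neuron that fires with positive probability. If $g_\vartheta>g_{\vartheta'}\ge B_0$ whenever this neuron fires, then $\vartheta\notin\Theta$.*

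*Proof.* Draw $(X',Y')\sim P_{X,Y}$ conditionally on $(X,g_\vartheta(X,Z))$ according to an optimal coupling. Then

$$R(\vartheta)=\mathbb E\|(X-X',\,g_\vartheta(X,Z)-Y')\|.$$

Since $Y'\le B_0$, replacing $g_\vartheta$ by $g_{\vartheta'}$ strictly lowers the integrand when the neuron fires. Otherwise it changes nothing. Hence $R(\vartheta')<R(\vartheta)$. ∎

Fix a hidden layer $l\ge2$, and let $S\ge0$ be the sum of the outputs of layer $l-1$. For $0<\epsilon\le1/12$, we consider two kinds of neuron in layer $l$, both with bias $-B$. A *ramp* has all its weights equal to $B\epsilon$, and a *sentinel* has all its weights equal to $B\epsilon^2$. The output of either is at most

$$
B\,\sigma(\epsilon S-1)\le B(\epsilon S)^k\qquad\text{for every }k\ge1. \tag{3}
$$

**Lemma 2.** *Let $\theta$ have a sentinel and some ramps in layer $l$, and let $\vartheta\in\mathcal T$ satisfy $\|\vartheta-\theta\|\le B\epsilon^2/2$. Then the following hold in the network $\vartheta$.*

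*(i) If $S\to\infty$ as $z_1\to\infty$, for all fixed values of the other inputs, then the sentinel fires with positive probability.*

*(ii) Whenever the sentinel fires, $S>1/(3\epsilon^2)$ and every ramp outputs at least $B\epsilon S/4$.*

*Proof.* In $\vartheta$, the sentinel has weights in $[B\epsilon^2/2,\,3B\epsilon^2/2]$ and bias in $[-B,-B/2]$. It therefore fires if $S>2/\epsilon^2$. This gives (i), because the first noise coordinate is Gaussian and independent of the other inputs.

The sentinel can fire only if $S>1/(3\epsilon^2)$, and then $\epsilon S>4$. Each ramp has weights at least $B\epsilon/2$, so its output is at least $B(\epsilon S/2-1)\ge B\epsilon S/4$. ∎

### A.3 Proof of Proposition 1 and Theorem 1

There are four steps. Put $k=6a+8$ and $D=(C_0B_0)^{1/a}$, and fix an integer $K>4D^2/B^2$.

*Step 1. Find optimal networks with unused neurons.*

Let $\theta^\dagger\in\mathcal T$ have zero output weights and zero output bias. Then $R(\theta^\dagger)\le\mathbb E|Y|\le B_0$, so Condition 6 gives $\theta^0\in\Theta$ with $\|\theta^0-\theta^\dagger\|\le D$.

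Call a neuron *disturbed* if one of its parameters differs by at least $B/2$ between $\theta^\dagger$ and $\theta^0$. Fewer than $K$ neurons are disturbed. Suppose that an undisturbed neuron lies in a layer $l\ge2$ and has all its parameters equal to $-B$ in $\theta^\dagger$. In $\theta^0$ its parameters are negative and its inputs are nonnegative, so it vanishes identically.

*Step 2. Bound the depth.*

Suppose that $\mathcal L>K$. Apply Step 1 with all hidden parameters of $\theta^\dagger$ equal to $-B$. One of the layers $2,\dots,\mathcal L$ has no disturbed neuron, so it vanishes, and $g_{\theta^0}$ is a constant $y_0$. Changing the signs of $Y$ and of the output layer if necessary, we may assume $y_0\ge0$.

Let $G_t(h_2)$ be the output as a function of layer 2 when all later weights equal $B$ and all later biases equal $t$. Clearly $G_0(0)=0$. Also $G_B(0)\ge y_0$, by comparing with $\theta^0$ layer by layer from its vanishing layer onward. Hence $G_t(0)=y_0$ for some $t\in[0,B]$.

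Define $\theta$ as follows. Every first-layer neuron computes $\sigma(Bz_1)$, layer 2 has one sentinel and $\mathcal W-1\ge1$ ramps, and the rest of the network is $G_t$. Keep the architecture fixed and let $\epsilon\to0$. Since $G_t$ is Lipschitz and $\mathbb ES^k<\infty$, (2) and (3) give

$$R(\theta)-R^*\le\mathbb E|g_\theta-y_0|=O(\epsilon^k)=o(\epsilon^{2a}).$$

For small $\epsilon$, Condition 6 thus gives $\vartheta\in\Theta$ with $\|\vartheta-\theta\|\le B\epsilon^2/2$.

In $\vartheta$ the weights on $z_1$ are positive, so the sentinel fires with positive probability by Lemma 2(i). When it fires, every ramp outputs at least $B/(12\epsilon)$ by Lemma 2(ii). All later weights are at least $B/2$. For small $\epsilon$, every later neuron then fires and the output exceeds $B_0$, even with the sentinel switched off. As these weights are positive, switching it off strictly lowers the output. This contradicts Lemma 1, so $\mathcal L\le K$.

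*Step 3. Bound the width.*

Suppose that $\mathcal W\ge M(p+1)^k$, where $M$ is a sufficiently large constant. The implied constants below do not depend on $M$. Apply Step 1 with the following $\theta^\dagger$:

- In layer 1, the first $K$ neurons compute $\sigma(Bz_1)$, and all other parameters are zero.
- In each later hidden layer, the first $K$ neurons have all parameters $B$, and the others have all parameters $-B$.

In $\theta^0$, each layer $l\ge2$ has at least $\mathcal W-2K$ vanishing neurons. Each hidden layer also has an undisturbed neuron among its first $K$, which we call its *relay*.

Let $S_l$ be the sum of the outputs of layer $l$ in $\theta^0$. We first bound its moments. Condition 1 with $t=e^s$ gives $\mathbb E[\|V\|1\{\|V\|>s\}]\precsim e^{-s/(p+1)}$. Multiplying by $(k-1)s^{k-2}$ and integrating yields $\mathbb E\|V\|^k\precsim(p+1)^{k}$. Since $Z$ is standard normal, a first-layer neuron with parameter vector $r$ has $L^k$ norm $\precsim(p+1)\|r\|$.

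The first-layer parameters of $\theta^0$ have norm at most $B\sqrt K+D$. By the Cauchy–Schwarz inequality, $\|S_1\|_{L^k}\precsim(p+1)\sqrt{\mathcal W}$. Moreover, $S_l\le2KB(S_{l-1}+1)$ for $l\ge2$, and $\mathcal L\le K$. Therefore

$$
\mathbb ES_{\mathcal L-1}^k\precsim(p+1)^k\,\mathcal W^{k/2}. \tag{4}
$$

Now set $\epsilon=\mathcal W^{-3/4}$. Form $\theta$ from $\theta^0$ by replacing $\mathcal W-2K$ vanishing neurons of layer $\mathcal L$ with one sentinel and $\mathcal W-2K-1$ ramps, all with output weight $B$. By (2)–(4) and the choice of $k$,

$$
R(\theta)-R^*\le\mathcal WB^2\epsilon^k\,\mathbb ES_{\mathcal L-1}^k\precsim(p+1)^k\,\mathcal W^{1-k/4}=\frac{(p+1)^k}{\mathcal W}\,\epsilon^{2a}\le\frac{\epsilon^{2a}}M .
$$

For large $M$, Condition 6 gives $\vartheta\in\Theta$ with $\|\vartheta-\theta\|\le B\epsilon^2/2$.

In $\vartheta$, the first relay has weight at least $B/4$ on $z_1$. The relays of layers $2,\dots,\mathcal L-1$ have all their weights at least $B/4$. These relays therefore tend to infinity with $z_1$, and the sentinel fires with positive probability by Lemma 2(i).

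When the sentinel fires, switching it off strictly lowers the output, because its output weight is positive. By Lemma 2(ii), the lowered output is at least

$$
(\mathcal W-2K-1)\cdot\frac B2\cdot\frac{B\epsilon S}4-2KB^2(S+1)-B,
$$

where $S>1$ is the sum of layer $\mathcal L-1$ in $\vartheta$. The three terms come from the ramps, the other $2K$ neurons, and the output bias. Since $\mathcal W\epsilon=\mathcal W^{1/4}\ge M^{1/4}$, this expression exceeds $B_0$ for large $M$. That contradicts Lemma 1, and Proposition 1 is proved.

*Step 4. Deduce Theorem 1.*

Condition 4 and Proposition 1 give

$$12n\le\mathcal W^2\mathcal L\precsim(p+1)^{12a+16}.$$

As $p=o(\log^cn)$, it follows that $n\le N$ for a constant $N$. Condition 4 then bounds $\mathcal W$, $\mathcal L$ and $p+m$, and hence the number $\mathcal S$ of parameters. Both left-hand sides in Theorem 1 are at most $2B\sqrt{\mathcal S}$, and both right-hand sides are at least $(\log2)/N$. The two inequalities follow. ∎

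### A.4 Proof of Proposition 2

A chain of neurons with unit weights computes $x$ on $[1,2]$, so $R^*=0$. By continuity, every $\vartheta\in\Theta$ satisfies $g_\vartheta(x,z)=x$ on $[1,2]\times\mathbb R$.

Let $T=\log n$ and $t_i=1+Z_i/T$. By a union bound, with probability tending to one the $t_i$ lie in $[1/2,3/2]$ and are at least $n^{-3}$ apart. On this event, let $0=\tau_0<\dots<\tau_{n+1}=2$ list the points $0,t_1,\dots,t_n,2$. Let $\varphi\ge0$ be the continuous piecewise linear function with these knots such that $\varphi(0)=0$, $\varphi(t_i)=Y_i$, and $\varphi=e^{T^2}$ on $[2,\infty)$. For large $n$ and $t\ge0$,

$$
\varphi(t)=\sum_{j=0}^{n+1}\alpha_j\,\sigma(t-\tau_j),\qquad|\alpha_j|\le2n^3e^{T^2}\le2^n.
$$

We now build $\hat\theta\in\mathcal T$. All four first-layer neurons compute $t=\sigma(1+z/T)$. In the following layers, one neuron successively computes

$$\sigma(t-\tau_j)=\sigma\big(\sigma(t-\tau_{j-1})-(\tau_j-\tau_{j-1})\big).$$

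Two other neurons accumulate the absolute values of the positive and the negative terms of $2^{-n}\varphi(t)$. Layer $n+4$ takes their difference, the next $n$ layers each double it, and the remaining layers copy it. Thus $g_{\hat\theta}=\varphi(t)$ and $\hat\mu=0$.

This network fits every response and has no penalty, so its objective value is zero. The objective is nonnegative because $0\in\mathcal F$. Hence $\hat\theta$ solves (1).

If $\|\vartheta-\hat\theta\|<1/T$, all four weights of $\vartheta$ on $z$ are positive. For sufficiently negative $z$, its first layer then vanishes for all $x\in[1,2]$, so $\vartheta\notin\Theta$. Therefore $1/T\le d(\hat\theta,\Theta)\le4\sqrt{\mathcal S}=O(\sqrt n)$. Finally,

$$R(\hat\theta)\ge\mathbb E_{X,Z}\,g_{\hat\theta}(X,Z)-\mathbb EY\ge e^{T^2}\Pr(Z\ge T)-2,$$

which grows faster than every power of $n$. ∎

### A.5 Proof of Theorem 2

*Step 1. Verify Condition 6.* Define

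$$
F(\theta)=\int_{\|t\|\le1}\big|\mathbb Ee^{it\cdot(X,g_\theta(X,Z))}-\mathbb Ee^{it\cdot(X,Y)}\big|^2\,dt .
$$

Integration over a compact set preserves analyticity, so $F$ is real analytic. The exponentials are 1-Lipschitz, so $F\precsim R^2$. A compactly supported law is determined by its characteristic function near zero, so $\mathcal T\cap F^{-1}(0)=\Theta$.

Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) says that an analytic function $F$ with a zero in a compact cube $\mathcal T$ satisfies $d(\theta,\mathcal T\cap F^{-1}(0))^r\precsim|F(\theta)|$ on $\mathcal T$, for some $r>0$. Since $\mathcal T$ is bounded, Condition 6 holds for every $a>\max(2,r/2)$.

*Step 2. Remove the unimportant weights.* Let $\vartheta\in\Theta$. Since $R^*=0$, we have $g_\vartheta((x^s,x^c),Z)\sim P_{Y|X^s=x^s}$ for almost every point of the box. By continuity in $x^c$, this also holds at $x^c=0$ for almost every $x^s$. Setting the $\nu$-block of $\vartheta$ to zero therefore gives another point of $\Theta$.

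*Step 3. Bound the stochastic error.* Write $P_\theta=P_{X,g_\theta(X,Z)}$ and $P=P_{X,Y}$, and let $\hat P_\theta$ and $\hat P$ be their empirical versions. The unpenalized maximum in (1) is $W(\hat P_\theta,\hat P)$. It differs from $R(\theta)$ by at most

$$\Delta=\sup_{\theta\in\mathcal T}W(\hat P_\theta,P_\theta)+W(\hat P,P).$$

All these laws are supported in one ball of $\mathbb R^{p+1}$. By Theorem 1 of Fournier and Guillin (2015), each of the distances has mean $\precsim n^{-1/(p+1)}\log n$, uniformly in $\theta$.

Changing one observation changes each distance by at most $C/n$. It therefore exceeds its mean by $s$ with probability at most $e^{-2ns^2/C^2}$ (McDiarmid, 1989). Also, $W(\hat P_\theta,P_\theta)$ is Lipschitz in $\theta$ with a fixed constant. A union bound over a $1/n$-net of $\mathcal T$, which has $O(n^{\mathcal S})$ points, gives

$$\mathbb E\Delta\precsim n^{-1/(p+1)}\log n+\sqrt{(\log n)/n}\precsim\lambda_n^2\log n.$$

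*Step 4. Compare objective values.* Let $d=d(\hat\theta,\Theta)$. Take a point of $\Theta$ nearest to $\hat\theta$, set its $\nu$-block to zero, and compare the result with $\hat\theta$ in (1). Steps 1–3 and Young's inequality give

$$
\frac{d^a}{C_0}+\lambda_n\|\hat\nu\|\le2\Delta+\lambda_n\sqrt{p_s}\,d\le2\Delta+\frac{d^a}{2C_0}+C'\lambda_n^{a/(a-1)}.
$$

Since $a/(a-1)<2$, taking expectations yields $\mathbb Ed^a+\lambda_n\mathbb E\|\hat\nu\|\precsim\lambda_n^{a/(a-1)}$. With Jensen's inequality for the first term, both $\mathbb Ed$ and $\mathbb E\|\hat\nu\|$ are $\precsim\lambda_n^{1/(a-1)}$, which is the stated rate. ∎
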